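# Lower bounds on interleaving for continual learning from class statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The fruit fly model of Shen, Dasgupta and Navlakha learns classes one at a time without storing examples, provided that the class means of its code separate the data. We ask whether a better rule could do the same for all linearly separable classes. We prove that no rule of polynomial size can in the statistical query model, even with many revisits and unlimited memory and computation.

For every $r\ge1$ and $\delta\in(0,1)$ there is a $c>0$ such that the following holds in large dimension $d$. Suppose a learner makes $d^r$ adaptive queries of accuracy $d^{-r}$, trains in $d^c$ single-class sessions, and stores $d^{1-\delta}$ examples of its choice. Then its error is at least $1/2-d^{-c}$ on some pair of linearly separable classes of sparse binary vectors. These classes have a small margin, but known algorithms learn them with polynomially many sessions, or with $O(d)$ stored examples.

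We also prove session lower bounds for large margins and for linear readouts, and an exponential size lower bound for one pass through many classes with no stored examples.

## Introduction

A network that meets its classes one after another usually ends up far less accurate than the same network trained on a shuffled stream. McClelland et al. [1] argued that the brain solves this problem by storing episodes and interleaving them with new experience. Much later work tries to do without both, by protecting important weights [2], replaying from a generator [3], or fitting one model per class [4].

Shen, Dasgupta and Navlakha [5] found a particularly simple solution in the fruit fly. Their FlyModel expands each input into a sparse code and adds that code to the weights of the correct class. They proved that this works when the class means of the codes already classify the data, and that the perceptron can forget. An interleaved perceptron, however, needs only linear separability, which is a much weaker condition. Their comparison of update rules thus raises a general question. Can any rule, on any fixed or learned code, handle all linearly separable classes with few revisits and few stored examples?

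Earlier lower bounds leave this question open. Those for continual learning charge for memory or computation [6, 7], so they do not exclude a large circuit that keeps many statistics. The multi-pass bound of Chen, Papadimitriou and Peng [7] also restricts the form of the output. Without that restriction, they show that logarithmically many passes suffice for a learner with room for about $d$ examples. A second line of work treats statistical queries [8] that are all chosen in advance [9, 10, 11]. There, Dagan and Feldman [11] proved an exponential lower bound for large-margin classifiers. This does not cover even one pass of gradient descent, where each query depends on the previous answers.

Here, we prove lower bounds that allow full adaptivity, many revisits, and a replay buffer. The main result is that a statistical learner of polynomial size needs, in the worst case, either polynomially many switches between the classes or nearly enough stored examples to learn from scratch. To our knowledge, this is the first lower bound on the number of class switches for statistical learners. The proofs use no complexity assumptions.

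## Results

### Statistical learners and problem setup

A class is a distribution $\pi$ on $\mathbb R^d$, and $\pi(f)$ denotes the mean of $f$ under $\pi$. Two classes $\pi_1,\pi_2$ have *margin* $\gamma$ if some $w\neq0$ satisfies $w\cdot x\ge\gamma\|w\|\|x\|$ on the support of $\pi_1$ and $w\cdot x\le-\gamma\|w\|\|x\|$ on the support of $\pi_2$. The *error* of a classifier is the average of its error rates on the two classes.

**Definition 1.** A *statistical learner* of size $S$, with $R$ sessions and buffer $m$, trains in at most $R$ sessions. Only one class $\pi$ is available in each session. The learner chooses the class and decides when the session ends. It makes at most $S$ requests in total, each of which may depend on all earlier answers:

1. *Average.* The learner names $f:\mathbb R^d\to[-1,1]$ and receives a number within $1/S$ of $\pi(f)$.
2. *Probe.* The learner names $f:\mathbb R^d\to\{1,\dots,S\}\cup\{\mathrm{store}\}$. A fresh example $x\sim\pi$ is drawn, and the learner receives $f(x)$. If $f(x)=\mathrm{store}$, it also receives $x$. At most $m$ examples may be stored over the whole run.

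The learner then outputs an arbitrary classifier. It may be randomized, and its memory and computation are unlimited.

A learner *can be forced* to error $\varepsilon$ if its expected error is at least $\varepsilon$ for some classes of the stated kind and some admissible answers to its averages.

**Methods covered.** Definition 1 covers any method that reads data through bounded averages and tolerates small errors in them. Without decay, the FlyModel's weights are capped multiples of such averages. A step of large-batch gradient descent with bounded gradients uses one average per parameter, whatever the architecture. The same holds for Fisher information estimates [2] and for training a generator [3, 4]. Sampling from the generator is free. Probes allow an episodic memory [12], including one filled with misclassified examples.

An exact update from a single example can encode that example [13], so such an example counts toward the buffer.

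### Learners of polynomial size need many sessions or many stored examples

**Theorem 2.** *For every $r\ge1$ and $\delta\in(0,1)$ there is a $c>0$ such that the following holds for all large $d$. Every statistical learner of size at most $d^r$, with at most $d^c$ sessions and buffer at most $d^{1-\delta}$, can be forced to error $\frac12-d^{-c}$ by two linearly separable classes in $\{0,1\}^d$. Every input has at most $d^\delta$ ones, and the margin is at least $\exp(-d^\delta)$.*

More of either resource makes these problems easy. The rescaled perceptron [14] uses only averages and finds a linear classifier of error $\varepsilon$, with time and size polynomial in $d$, $1/\varepsilon$ and $\log(1/\gamma)$ [15, Appendix A]. It therefore succeeds with polynomially many sessions and no buffer. Alternatively, $O(d)$ stored examples give any fixed error after one session per class [16]. The exponent of the buffer in Theorem 2 is thus optimal.

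We now describe the hard classes.

**Blocks.** A *block* is an $n\times M$ array $z$ of bits. A *key* $\theta\in\{1,\dots,M\}^n$ selects one bit from each row. Let $s$ be the sum of the selected bits, and call the block *even* or *odd* according to the parity of $s$.

Fix a nonempty set $Z$ of $D$ even integers in $[0,n]$. The block is *quiet* if $s\in Z$, and *loud* otherwise. An odd block is always loud. Let $\rho$ be the probability that a uniform even block is quiet. The polynomial

$$Q(z)=\prod_{v\in Z}(s-v)^2 \tag{1}$$

has degree $2D$ and vanishes exactly on quiet blocks. If $Z$ covers the central values of $s$, then $\rho$ is close to 1 even when $2D$ is much smaller than $n$.

**Classes.** An example consists of blocks $z_1,\dots,z_K$, with keys $\theta_1,\dots,\theta_K$. Class 1 *owns* the odd positions and class 2 owns the even positions. We add an imaginary block $K+1$ that is always loud.

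To draw from class $j$, generate the blocks from last to first:

- If $j$ owns position $i$ and block $i+1$ is loud, then $z_i$ is a uniform odd block.
- Otherwise, $z_i$ is a uniform even block.

There is one exception: in class 2, $z_1$ is a uniform quiet block. As a result, the first loud block is always owned by the correct class.

**Inputs.** Each block is encoded by all products of at most $2D$ of its bits, including the empty product. This takes $F=\sum_{a\le2D}\binom{nM}{a}$ binary coordinates. Finally, we place $N$ copies of the construction, with separate keys, in disjoint coordinates. An example comes from a uniformly random copy and is zero elsewhere. The dimension is $NKF$, and may be increased by padding with zeros.

**Proposition 3.** *Let $n,M\ge2$, $K\ge3$, and $B=(2n)^{6DK}M^D$. Then $KF\le B^2$, and for all keys the classes have margin at least $1/(B\sqrt N)$. On these classes, every statistical learner of size $S$, with at most $K-2$ sessions and buffer $m\le N$, can be forced to error*

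$$\frac12\Big(1-\frac mN\Big)\rho^K-2S(S+N)K\,M^{-n/2}. \tag{2}$$

Intuitively, the keys can only be found in order. Class 2 gives away $\theta_1$, because its first sum never takes extreme values. With $\theta_1$, the learner can isolate the examples of class 1 whose first block is odd. Their second block is loud, which gives away $\theta_2$. Using $\theta_2$ requires a return to class 2, and so on. Meanwhile, most examples are quiet in their first $K-1$ blocks, so their label depends on the last key.

Several ingredients come from earlier work. Hiding one secret behind a parity is the masked parity idea of Kasiviswanathan et al. [9]. The chain of keys is a form of pointer chasing, which Chen et al. [7] used for continual learning. Matching parity on the central values of a sum with a low-degree polynomial is a device used by Daniely [17] and by Alman and Williams [18]. The new step is to let each block absorb the rare failures of the next block's polynomial. This makes the classes exactly separable while keeping the later keys hidden.

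Theorem 2 follows from Proposition 3 by a choice of parameters. All proofs are in Methods.

### A large margin does not remove the need to revisit

With margin $\gamma$, a perceptron that uses averages needs $O(\gamma^{-2})$ sessions [19]. A constant number of sessions is still not enough for polynomial size.

**Theorem 4.** *Fix $\delta\in(0,1)$, let $\gamma$ be sufficiently small, and put $L=\ln(1/\gamma)$. Consider statistical learners with buffer at most $\gamma^{-2+\delta}$, and pairs of classes with margin $\gamma$ in $\{0,1\}^d$, where $d=\lfloor\gamma^{-2}\rfloor$.*

*(a) Every such learner of size at most $\exp(L^{1+\delta/4})$, with at most $L^{1-\delta}$ sessions, can be forced to error $\frac12-\frac1L$.*

*(b) Let $1\le R\le\delta L/(100\ln L)$. Every such learner of size at most $\exp(\gamma^{-\delta/(100R)})$, with $R$ sessions, can be forced to error $\gamma^\delta$.*

By part (b), a learner with this buffer and a fixed number of passes needs size exponential in a power of $1/\gamma$ to guarantee error below $\gamma^\delta$. This holds whether its hidden layer is random or trained.

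### A linear readout can need nearly one session per synapse

The four rules compared in [5] all produce a linear readout of a fixed code. For readouts of this kind we obtain an almost linear number of sessions, at a smaller error.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $S\ge d\ge2$ and $1\le R\le d/(C\ln^2S)$. Suppose a statistical learner has size $S$, $R$ sessions and no buffer, and outputs a linear threshold function. Then it can be forced to error $1/(CR\ln S)$ by two classes in $\{-1,0,1\}^d$ with margin $e^{-O(d)}$.*

At polynomial size, such a learner therefore needs $\Omega(d/\ln^2d)$ sessions to guarantee error below $1/d$. The rescaled perceptron reaches this error when it may interleave freely.

### With many classes, a single pass requires exponential size

Theorem 4(b) gives an exponential bound at small error. With polynomially many classes, an exponential bound holds at constant error.

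**Theorem 6.** *For every even $n\ge2$ there is a family of problems with $n^2/2+2$ classes in dimension $O(n^2)$ with the following properties. Each problem is solved exactly by taking the largest of a set of linear scores, and each pair of classes has margin $n^{-O(1)}$.*

*Suppose a statistical learner of size at most $2^{n/5}$, with no buffer, is taught the first class and then the remaining classes. It may interleave the remaining classes freely. Then its expected error on its worst class can be forced to $\frac12-3n\,2^{-n/10}$.*

## Discussion

We showed that, for statistical learners of polynomial size and in the worst case, no learning rule can replace both interleaving and episodic memory. This gives a formal counterpart to the argument of McClelland et al. [1]. It also clarifies the role of the separation condition in [5]. The inputs in Theorem 2 are already sparse, binary and linearly separable, so a guarantee for the FlyModel must assume more than these properties. The same is true of any statistical successor of polynomial size.

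Our learners never overwrite anything. They fail because the statistic they need from an old class can only be specified after the next class has arrived. Hess et al. [20] report a related effect, in which observing data separately harms generalization even when earlier knowledge is retained. Theorem 2 is also consistent with the strong performance of retraining on a buffer alone [21]. On our classes, all the other statistics save at most a factor of about $d^\delta$ in buffer size.

The results have limits. The classes are constructed, and the small errors in the averages are adversarial, as is usual for statistical queries. The exponent in Theorem 2 is small, of order $\delta^2/(r\ln^2(2r/\delta))$. We do not know whether it can be made independent of $r$, or whether polynomially many sessions are needed at inverse-polynomial margin.

## Methods

Densities are taken with respect to uniform blocks, and $\mathbb E_z$ denotes the uniform average. We write $\chi_\theta(z)=(-1)^s$, and $\chi_i$ for this function with key $\theta_i$.

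**Two lemmas.** The first is the standard bound for parities [8, 22].

**Lemma 7.** *If $|G|\le1$ and $G$ does not depend on the uniform key $\theta$, then $\mathbb E_\theta|\mathbb E_z[\chi_\theta G]|\le M^{-n/2}$.*

*Proof.* The $M^n$ functions $\chi_\theta$ are orthonormal, so $\sum_\theta|\mathbb E_z[\chi_\theta G]|^2\le1$. Apply Cauchy–Schwarz. ∎

For the second lemma, consider a random problem determined by independent uniform keys $\theta_1,\dots,\theta_K$ and taught in sessions $1,\dots,K-1$. Call it *$\beta$-hiding* if every class $\pi$ available in session $t$ has a *surrogate* distribution $\pi^{(t)}$, determined by $\theta_1,\dots,\theta_t$, such that

$$\mathbb E_{\theta_{t+1},\dots,\theta_K}\big|\pi(f)-\pi^{(t)}(f)\big|\le\beta \tag{3}$$

for all fixed $\theta_1,\dots,\theta_t$ and all fixed $f$ with $|f|\le1$.

**Lemma 8.** *Mix $N$ independent copies of a $\beta$-hiding problem uniformly, on disjoint sets of inputs. For any learner of size $S$ and buffer $m$, there are admissible answers, a random classifier $h$, and a random set $U$ of at most $m$ copies such that:*

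1. *The learner outputs $h$, except with probability $S(S+N)\beta$.*
2. *The last keys of the copies outside $U$ are independent and uniform, given $h$, $U$ and all other keys.*

*Proof.* We define an ideal run that reveals keys gradually. Initially $U$ is empty. At the start of session $t$, reveal $\theta_t$ in every copy. The *reference* for the current class mixes its true distribution on the copies in $U$ with its surrogate on the other copies.

Answer each average with its reference mean. For a probe, define the *outcome* to be $f(x)$, together with the copy of $x$ when $f(x)=\mathrm{store}$. Draw the outcome from the reference. If it says to store, add that copy to $U$ and reveal all of its keys. Then draw $x$ from the true class conditioned on the outcome, or choose $x$ arbitrarily if the outcome has true probability zero. Let $h$ be the output of this run.

Every answer depends only on revealed keys. Given the history and the revealed keys, the other keys therefore remain independent and uniform. This proves property 2. It also shows, by (3), that at each step the true and reference means of any requested function bounded by 1 differ by at most $\beta$ in conditional expectation.

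In the real run, answer an average with the reference mean when that is admissible, and with the true mean otherwise. Couple the two runs, with the same keys, until they first differ.

At an average, the reference mean is inadmissible with probability at most $S\beta$, by Markov's inequality. A probe has at most $S+N$ outcomes, so its two outcome distributions have expected total variation distance at most $(S+N)\beta$. Given equal outcomes, the stored examples can be taken equal. Summing these bounds over the at most $S$ steps of the ideal run proves property 1. ∎

In each application we bound the expected error of $h$ over random keys and subtract $S(S+N)\beta$. Some fixed choice of keys then attains the bound.

With two classes, we merge consecutive sessions on the same class and add an empty first session if necessary. A learner with at most $K-2$ sessions then has at most $K-1$, and it sees class 2 in odd sessions and class 1 in even sessions.

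**Proof of Proposition 3.** *Separation.* Let $i\le K+1$ be the first loud position in an example of class $j$. Suppose that $j$ does not own $i$. Then $i\ge2$, since class 1 owns position 1 and class 2 is quiet there. Class $j$ owns $i-1$, so block $i-1$ was drawn odd and is loud. This is a contradiction, so $j$ owns $i$.

Put $\Lambda=(2n)^{2D}$. Let $Q_i$ be the polynomial (1) for block $i$, and let $Q_{K+1}=1$. On loud blocks, $1\le Q_i\le\Lambda-1$. Consider

$$T=\sum_{i=1}^{K+1}(-1)^{i+1}\Lambda^{K+1-i}Q_i .$$

The term of the first loud position $i$ has magnitude at least $\Lambda^{K+1-i}$. The later terms total at most $\Lambda^{K+1-i}-1$ in magnitude. Hence $T\ge1$ on class 1 and $T\le-1$ on class 2.

The function $T$ is linear in the encoded input. Each factor $s-v$ has coefficients of total magnitude at most $2n$. The total is therefore at most $\Lambda$ for each $Q_i$, and at most $\Lambda^{K+2}$ for $T$. Across all copies, $\|w\|\le\sqrt N\Lambda^{K+2}$ and $\|x\|\le\sqrt{KF}$. Since $F\le(nM+1)^{2D}\le\Lambda M^{2D}$ and $K\le\Lambda^K$,

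$$\sqrt{KF}\,\Lambda^{K+2}\le\Lambda^{3K}M^D=B.$$

This gives the margin and the bound on $KF$.

*Hiding.* In one copy, class $j$ has density $\pi_j=\prod_{i=1}^Kp_i$. Here $p_i=1-\chi_i(z_i)$ if $j$ owns $i$ and block $i+1$ is loud, and $p_i=1+\chi_i(z_i)$ otherwise. The exception is class 2, where $p_1=(2/\rho)\mathbf 1[z_1\text{ quiet}]$.

Each $p_i$ has mean 1 over $z_i$ for every $z_{i+1}$. Integrating in increasing order of $i$ shows that the product of any subset of these factors is a probability density.

The class taught in session $t$ does not own position $t$, so $p_t$ does not involve block $t+1$. Thus $\pi^{(t)}=\prod_{i\le t}p_i$ involves only the first $t$ blocks and keys. We take it as the surrogate. Telescoping gives

$$\pi_j-\pi^{(t)}=\sum_{i=t+1}^K(p_i-1)A_i,\qquad A_i=\pi^{(t)}\prod_{l>i}p_l .$$

Here $A_i$ is a probability density that involves neither $z_i$ nor $\theta_i$. Also $p_i-1=\pm\chi_i(z_i)$, with a sign that involves neither $z_i$ nor $\theta_i$.

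Multiply the $i$th term by $f$ and integrate out all blocks except $z_i$. The result has the form $\mathbb E_{z_i}[\chi_iG]$, where $|G|\le1$ and $G$ does not depend on $\theta_i$. By Lemma 7, the problem is $\beta$-hiding with $\beta=KM^{-n/2}$.

*Error.* Take $h$ and $U$ from Lemma 8, and fix a copy outside $U$. Let $a$ be the owner of position $K$, and let $b$ be the other class. Define

$$\nu=2^{K-1}\mathbf 1[z_1,\dots,z_{K-1}\text{ quiet}],\qquad \mu=2\nu\,\mathbf 1[z_K\text{ quiet}].$$

A uniform block is quiet with probability $\rho/2$, so $\mathbb E_z\nu\le1$ and $\mathbb E_z\mu=\rho^K$.

When all blocks are quiet, every factor of $\pi_b$ is at least 2. Hence $\pi_b\ge\mu$. When the first $K-1$ blocks are quiet, the first $K-1$ factors of $\pi_a$ are at least 2, because $a$ does not own position $K-1$. Hence

$$\pi_a\ge\nu(1-\chi_K)=\nu(1+\chi_K)-2\nu\chi_K\ge\mu-2\nu\chi_K .$$

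The two class errors on this copy therefore sum to at least

$$\rho^K-2\,\mathbb E_z\big[\chi_K\,\nu\,\mathbf 1[h\ne a]\big].$$

Given $h$ and the other keys, $\theta_K$ is uniform. Integrating out the first $K-1$ blocks and applying Lemma 7 bounds the expected magnitude of the last term by $2M^{-n/2}$.

At least $N-m$ copies lie outside $U$. The expected error of $h$ is thus at least $\frac12(1-m/N)\rho^K-M^{-n/2}$. Subtracting $S(S+N)\beta$ gives (2). ∎

**Proof of Theorem 2.** Choose $\alpha\in(0,1/10)$ with $39r\alpha\ln(2/\alpha)=\delta/4$, and put $c=8r\alpha^2$. Then $c\le\delta/100$. Take

$$M=2,\qquad n=\lceil12r\ln d\rceil,\qquad K=\lfloor d^c\rfloor+2,\qquad N=\lfloor d/(KF)\rfloor,$$

and let $Z$ consist of the even integers within $\alpha n$ of $n/2$.

For large $d$ we have $2D\le3\alpha n$ and $n\le13r\ln d$. The bound $\sum_{a\le k}\binom{2n}{a}\le(2en/k)^k$ gives

$$F\le(2/\alpha)^{3\alpha n}\le d^{\delta/4}.$$

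Each input therefore has at most $KF\le d^{\delta/2}$ ones, and $m/N\le2d^{-\delta/2}$.

Hoeffding's inequality gives $1-\rho\le4e^{-2\alpha^2n}\le4d^{-3c}$, so $\rho^K\ge1-12d^{-2c}$. Since $2^{-n/2}\le d^{-4r}$, the last term of (2) is at most $4/d$. For large $d$, the error is at least

$$\tfrac12-d^{-\delta/2}-6d^{-2c}-4/d\ \ge\ \tfrac12-d^{-c}.$$

Finally, $\ln(B\sqrt N)=O(d^c\ln^2d)$ is at most $d^\delta$ for large $d$, which gives the margin. ∎

**Proof of Theorem 4.** In both parts take $N=\lfloor(\gamma B)^{-2}\rfloor$. By Proposition 3, the margin is at least $\gamma$ and $NKF\le\gamma^{-2}$.

(a) Take $n=\lceil L^\delta\rceil$, $M=\lceil\exp(L^{1-2\delta/3})\rceil$ and $K=\lfloor L^{1-\delta}\rfloor+2$. Let $Z$ consist of the even integers within $\sqrt{n\ln L}$ of $n/2$. Then $D=O(L^{\delta/2}\sqrt{\ln L})$, so $\ln B=o(L)$ and $m/N\le\gamma^{\delta-o(1)}$.

Hoeffding's inequality gives $1-\rho\le4/L^2$, so $\rho^K\ge1-O(L^{-1-\delta})$. Also $M^{-n/2}\le\exp(-L^{1+\delta/3}/2)$, so the last term of (2) is $o(1/L)$. Thus (2) is $\frac12-o(1/L)$.

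(b) Put $u=\gamma^{-\delta/(100R)}$, so that $u\ge L$. Take $M=2$ and $K=R+2\le3R$. Let $n$ be a multiple of 4 in $[20u,21u]$, and let $Z=\{n/2\}$.

For small $\gamma$ we have $2n\le u^2$. Hence $B\le2u^{36R}=2\gamma^{-0.36\delta}$, and $N\ge2m$. Also $\rho\ge1/(n+1)\ge u^{-2}$, so $\rho^K\ge\gamma^{0.06\delta}$.

Since $S,K\le e^u$ and $N\le e^{2u}$, the last term of (2) is at most $4e^{4u}2^{-10u}\le\gamma^2$. The error is at least $\gamma^{0.06\delta}/4-\gamma^2\ge\gamma^\delta$. ∎

**Proof of Theorem 5.** Let $n$ be the least multiple of 4 with $2^{n/2}\ge S^4$. Take $M=2$ and $Z=\{n/2\}$. Then $F\le3n^2$ and $\rho=2^{1-n}\binom n{n/2}\ge\sqrt{2/n}$. Let $K$ be the odd number in $\{R+2,R+3\}$. For large $C$ we have $3n^2K\le d$, so the input has room for $K$ slots of $F$ coordinates. Slot $i$ has key $\theta_i$.

*Classes.* For $0\le i\le K$, *link* $i$ is a random vector with the encoding of a block $z$ in slot $i$ and the negated encoding of a block $z'$ in slot $i+1$:

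- In link 0 there is no $z$, and $z'$ is uniform quiet.
- For $0<i<K$, the block $z'$ is uniform even. The block $z$ is uniform odd if $z'$ is loud, and uniform even otherwise.
- In link $K$ there is no $z'$, and $z$ is uniform odd.

Class 1 is the uniform mixture of the odd-numbered links. Class 2 is the uniform mixture of the negated even-numbered links. Since $K$ is odd, the error is the average of the $K+1$ link errors.

A weight vector defines a function $g_i$ on the blocks in slot $i$. Its value on link $i$ is $g_i(z)-g_{i+1}(z')$, where $g_0=g_{K+1}=0$. With $\Lambda=4n^2$, the choice

$$g_i=(K+1)\Lambda^{K+1-i}Q_i-i\qquad(1\le i\le K)$$

makes this value at least 1 on every link. For the middle links, this uses the fact that $z$ is loud whenever $z'$ is. The classes thus have margin $e^{-O(d)}$.

*Hiding.* Session $t$ contains no link numbered $t$. The links with $i<t$ use only $\theta_1,\dots,\theta_t$, and the surrogate keeps them. In the links with $i>t$, the surrogate uses uniform blocks.

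For $t<i<K$, the difference in density is

$$\chi_{i+1}(z')\pm\chi_i(z)\big(1+\chi_{i+1}(z')\big),$$

with a sign determined by $z'$ and $\theta_{i+1}$. For $i=K$ it is $-\chi_K(z)$. Lemma 7 applies to each term, so $\beta=2\cdot2^{-n/2}$.

*Error.* Take $h$ from Lemma 8 with $N=1$ and $m=0$. We may assume that $h$ predicts class 1 exactly when $w\cdot x>b$, by replacing any other output of the ideal run with a constant classifier. Let $g_i$ now denote the functions defined by this $w$.

An odd link is classified correctly when $g_i(z)-g_{i+1}(z')>b$. An even link is classified correctly when $g_i(z)-g_{i+1}(z')\ge-b$.

Let $a_i$ be a median of $g_i$ over uniform quiet blocks, with $a_0=a_{K+1}=0$. The differences $a_i-a_{i+1}$ sum to zero, so at least one of them violates the inequality for its link. On that link, every example with $g_i(z)\le a_i$ and $g_{i+1}(z')\ge a_{i+1}$ is misclassified.

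- If $i=0$, these examples have probability at least $1/2$.
- If $0<i<K$, both blocks are quiet with probability $\rho^2$, and they are then independent and uniform. The link error is at least $\rho^2/4$.
- If $i=K$, let $W$ be the set of all blocks $z$ whose encoding in slot $K$ is assigned to class 2. Its uniform measure is at least $\rho/4$, so the link error is at least $\rho/4-\mathbb E_z[\chi_K\mathbf 1_W]$.

In every case the link errors sum to at least $1/(2n)-|\mathbb E_z[\chi_K\mathbf 1_W]|$. The set $W$ is determined by $h$. By Lemmas 7 and 8, the learner's expected error is at least

$$\frac1{2n(K+1)}-\frac5{S^2}\ \ge\ \frac1{4n(K+1)},$$

where we used $S\ge d\ge3n^2K$. Since $n=O(\ln S)$ and $K=O(R)$, the theorem follows. ∎

**Proof of Theorem 6.** Put $q=n/2+1$. An example consists of an $n\times2$ array $z$ with entries in $\{0,\dots,q-1\}$ and an $n\times2$ array $z'$ of bits. Keys $\theta$ and $\theta'$ select one entry from each row, with sums $s$ and $s'$. Let $\chi'=(-1)^{s'}$, and let $\xi\in\{0,\dots,q-1\}$ be a uniform secret offset. The input lists all monomials of degree at most 2 in the entries.

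*Classes.* In the first class, $z'$ is uniform with $s'$ even, and $z$ is uniform subject to $s\equiv s'/2+\xi\pmod q$. There is one later class for each $v\in\{0,\dots,n^2/2\}$. In it, $z$ is uniform subject to $s=v$, and $z'$ is independent and uniform with $s'$ odd.

Put $a_v=2\big((v-\xi)\bmod q\big)$. Give the first class the score 0, and give later class $v$ the score

$$(s'-a_v)^2-n^2(s-v)^2-\tfrac12 .$$

This score is at most $-1/2$ whenever $s\ne v$. If $s=v$, it equals $-1/2$ on the first class, where $s'=a_v$. It is at least $1/2$ on class $v$, where $s'$ is odd. The correct class therefore wins by at least $1/2$. All weights and inputs are polynomially bounded, which gives the margin.

*Hiding.* Apply Lemma 8 with three keys: a dummy key, then $\theta$, then $(\theta',\xi)$. The first class is available in session 1 and all other classes in session 2. With $\omega$ a primitive $q$th root of unity, the first class has density

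$$(1+\chi')\sum_{a=0}^{q-1}\omega^{a(s-s'/2-\xi)} .$$

Its surrogate is uniform. For each $a\ne0$, the functions $\omega^{as}$ are orthonormal as $\theta$ varies, so the proof of Lemma 7 applies to that term. Lemma 7 also handles the remaining term $\chi'$. For a later class, the surrogate makes $z'$ uniform, and Lemma 7 applies again. Hence $\beta=q2^{-n/2}$.

*Error.* Let $W$ be the set on which $h$ predicts the first class. Averaged over $\xi$, the first class has density $1+\chi'$. Mix the later classes according to the distribution of $s$ for uniform $z$. This mixture has density $1-\chi'$. Averaged over $\xi$, the errors on the first class and on the mixture sum to at least

$$\mathbb E_z\big[(1+\chi')(1-\mathbf 1_W)\big]+\mathbb E_z\big[(1-\chi')\mathbf 1_W\big]=1-2\,\mathbb E_z[\chi'\mathbf 1_W].$$

By Lemma 7, the worst class error of $h$ has expectation at least $\frac12-2^{-n/2}$. Subtracting $S(S+1)\beta\le2n\,2^{-n/10}$ completes the proof. ∎
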